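# Recognizing the Regions Computable by Two-Layered Perceptrons is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal{LP}_2$ be the class of regions of $\mathbb R^d$ classified exactly by a perceptron with one hidden layer of threshold units. Mayoraz proved that recognizing this class is NP-hard. We prove that the problem is EXPTIME-complete, so that, unconditionally, it has no polynomial time algorithm. Hardness holds for bounded star-shaped regions defined by hyperplanes in general position. It also holds for unions of $O(d)$ boxes with vertices in $\{0,\dots,5\}^d$, for which time $2^{\Theta(d)}$ is necessary and sufficient. Some of these unions of boxes belong to $\mathcal{LP}_2$ but require $2^{2^{\Omega(d)}}$ hidden units. This answers Mayoraz's question whether exponentially many units can be necessary.

## 1 Introduction

A threshold network with two hidden layers can classify any finite union of polyhedra [Lip87]. With one hidden layer, only a proper subclass $\mathcal{LP}_2$ is obtained. Membership in this class is delicate because a network may need many hyperplanes that play no part in the description of the region.

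Necessary conditions and sufficient conditions for membership appear in [ZAW92, Sho93, Gib96, SGM98]. Gibson [Gib96] characterized the bounded planar case under a general position assumption. Brightwell, Kenyon and Paugam-Moisy [BKPM97] studied multiple intersection points and found a non-local obstruction, the critical cycle. More recent work on threshold networks treats the exact representation of real-valued functions [KCB21] and the training of a prescribed architecture on finite data [KCB21, FH23]. Here, in contrast, only the sign of the output is prescribed and the number of units is free.

The closest earlier work is that of Mayoraz [May98]. His Theorem 12 states that recognizing $\mathcal{LP}_2$ is NP-hard, together with results on three subclasses. The reduction starts from DNF tautology, so in many-one terms it gives co-NP-hardness. We know of no stronger published lower bound. Mayoraz suggested that the problem might lie outside NP, and asked whether a region of $\mathcal{LP}_2$ can require exponentially many hidden units.

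We show that the problem is EXPTIME-complete (Theorem 10) and that the number of units required can be doubly exponential (Theorem 11). Both lower bounds come from one construction. A few hyperplanes define exponentially many flats, and any network attaches a weight to each of them. A suitable region forces these weights to satisfy linear inequalities that simulate an exponentially long computation.

Section 2 states the problem and collects the tools. Section 3 constructs the regions. Section 4 contains the complexity result, and Section 5 the bound on the hidden layer. Open problems follow. The matching algorithm, on which the lower bounds do not depend, is given in the annex.

## 2 Formalization of the problem

As in [May98], put $\operatorname{sgn}r=1$ for $r\ge0$ and $\operatorname{sgn}r=0$ for $r<0$. A *network sum* with $k$ units is a function

$$N(x)=t_0+\sum_{h=1}^k t_h\operatorname{sgn}\ell_h(x),\tag{1}$$

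where the $\ell_h$ are non-constant affine functions and all coefficients are real. It *recognizes* the region $\{x: N(x)\ge0\}$. The regions recognized by network sums form the class $\mathcal{LP}_2$.

> **$\mathcal{LP}_2$-Recognition.** The input is a list of $m$ closed rational half-spaces of $\mathbb R^d$, called the *basis*, and a DNF in these half-spaces defining a region $V$. Decide whether $V\in\mathcal{LP}_2$.

A basis is in *general position* if any $r\le d$ of its hyperplanes meet in dimension $d-r$ and no $d+1$ have a common point.

### 2.1 Uniform approximation

The following facts are of a classical kind. Part (c) is the universal approximation theorem for threshold units [HSW89].

**Lemma 1.** Let $\mathcal E_r$ be the space of uniform limits on $\mathbb R^r$ of network sums in which all $\ell_h$ are linear.

(a) If $\lambda$ is a random vector with a density, then $x\mapsto\Pr(\lambda\cdot x\ge0)$ is in $\mathcal E_r$.

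(b) If $\varphi$ is continuous and odd on the unit sphere, then $x\mapsto\varphi(x/\|x\|)$, with any value at $0$, is in $\mathcal E_r$.

(c) A continuous function on a compact subset of $\mathbb R^d$ is a uniform limit of network sums on that set.

**Proof.** (a) The sets $\{\lambda:\lambda\cdot x\ge0\}$ form a class of finite VC dimension. Their empirical frequencies therefore converge to their probabilities uniformly in $x$ [VC71]. As functions of $x$, these frequencies are network sums.

(b) Apply (a) to a Gaussian vector with mean $tv$ and identity covariance. The resulting function equals $1$ at $0$ and $\Phi(tv\cdot x/\|x\|)$ elsewhere, where $\Phi$ is the normal distribution function. Taking $t=0$ shows that the indicator of $\{0\}$ is in $\mathcal E_r$, so the value at $0$ can be chosen freely.

The function $\Phi-\frac12$ is odd and entire, and all its odd Taylor coefficients are non-zero. By subtracting lower terms, dividing by $t^{2j+1}$ and letting $t\to0$, we obtain the claim for $\varphi(x)=(v\cdot x)^{2j+1}$, by induction on $j$. These powers span the odd polynomials, which are dense in the odd continuous functions on the sphere.

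(c) Embed the compact set in an open hemisphere by $x\mapsto(1,x)/\|(1,x)\|$. Extend the function oddly to the antipodal copy, then to the sphere by Tietze's theorem. Apply (b) to the odd part of this extension. △

### 2.2 Additive systems

**Definition 2.1.** An *additive system* of order $n$ is a set $\mathcal T$ of quadruples $(\alpha,\beta,\gamma,\varepsilon)$ with $\alpha,\beta,\gamma\in\{0,1\}^n$ and $\varepsilon=\pm1$. A *solution* is a triple of functions $X,Y,Z:\{0,1\}^n\to\mathbb R$ such that

$$\varepsilon\,\bigl(Z(\gamma)-X(\alpha)-Y(\beta)\bigr)>0\qquad\text{for all }(\alpha,\beta,\gamma,\varepsilon)\in\mathcal T.\tag{2}$$

The system is given by a Boolean circuit of fan-in two that tests membership in $\mathcal T$, with $\varepsilon$ encoded as one bit.

Such inequalities are familiar from measurement theory [Sco64]. The next two lemmas adapt the simulation of Horn clauses by linear programs [DLR79] to succinct inputs, in the manner of [PY86].

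A *Horn system* has a set $\Gamma\subset\{0,1\}^n$ of statements, omitting a reserved word $*$, and a rank function $\rho:\Gamma\to\{0,\dots,R\}$. Some statements are *axioms* and some are *goals*. The *rules* have the form $\alpha,\beta\to\gamma$, with $\rho(\gamma)>\max(\rho(\alpha),\rho(\beta))$. We associate with it the additive system

$$\begin{aligned}
Z(\gamma)&>X(*)+Y(*)&&\text{for each axiom }\gamma,\\
Z(\gamma)&>X(\alpha)+Y(\beta)&&\text{for each rule }\alpha,\beta\to\gamma,\\
Z(\gamma)&<X(\gamma)+Y(*),\quad Z(\gamma)<X(*)+Y(\gamma)&&\text{for each }\gamma\in\Gamma,\\
Z(\gamma)&<X(*)+Y(*)&&\text{for each goal }\gamma.
\end{aligned}\tag{3}$$

**Lemma 2.** System (3) is solvable if and only if no goal is derivable from the axioms.

**Proof.** By adding constants to $X,Y,Z$ we may assume $X(*)=Y(*)=0$. In any solution, induction shows that $X,Y,Z$ are positive on every derivable statement. Hence no goal is derivable.

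Conversely, suppose that no goal is derivable. Put $e(\gamma)=0$ if $\gamma$ is derivable and $e(\gamma)=-1$ otherwise, and set

$$Z(\gamma)=e(\gamma)+5^{\rho(\gamma)-R-1},\qquad X(\gamma)=Y(\gamma)=e(\gamma)+2\cdot5^{\rho(\gamma)-R-1}.$$

For each rule, $e(\gamma)\ge e(\alpha)+e(\beta)$ and $5^{\rho(\gamma)}>2\cdot5^{\rho(\alpha)}+2\cdot5^{\rho(\beta)}$. The other inequalities are immediate. △

**Lemma 3.** Fix a deterministic one-tape Turing machine. Suppose that it halts on the word $v$ within $2^\mu$ steps, where $\mu\ge\max(1,|v|)$. In time polynomial in $\mu$, one can construct an additive system, of order and circuit size $O(\mu)$, that is solvable if and only if $v$ is accepted.

**Proof.** Index the tape cells modulo $2^{\mu+2}$, attach the state to the scanned cell, and let halting configurations repeat. The next content of a cell is a fixed function $f$ of the contents of that cell and its two neighbours.

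For $0\le t\le2^\mu$, use two kinds of statement:

- $[t,i,c]$, of rank $2t$, says that cell $i$ contains $c$ at time $t$;
- $[t,i,b,c]$, of rank $2t+1$, says that cells $i-1$ and $i$ contain $b$ and $c$ at time $t$.

The axioms $[0,i,c]$ describe the initial configuration. The rules, for $t<2^\mu$, are

$$[t,i-1,b],\,[t,i,c]\to[t,i,b,c],\qquad [t,i,b,c],\,[t,i+1,c']\to[t+1,i,f(b,c,c')].$$

The goals are the statements $[t,i,c]$ in which $c$ carries the rejecting state. By induction on $t$, a statement $[t,i,c]$ is derivable exactly when it is true. Lemma 2 now gives the required equivalence.

Statements have $O(\mu)$ bits. Membership in (3) is decided by a bounded number of comparisons and successor tests on $O(\mu)$-bit integers, together with a lookup in $v$. This takes $O(\mu)$ gates. △

## 3 Regions associated with additive systems

### 3.1 The basis

**Definition 3.1.** The *standard frame* in $\mathbb R^d$ consists of the $6d$ affine functions

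$$u_i^0=x_i-1,\qquad u_i^1=4-x_i,\qquad p_i^b=u_i^b-1,\qquad q_i^b=u_i^b+1,$$

where $1\le i\le d$ and $b\in\{0,1\}$. A *frame* is obtained by adding to each of these $6d$ functions its own affine perturbation, whose coefficients, including the constant term, have absolute sum at most $1/100$.

We use the same names for the functions of any frame. For each $i$ and each *address* $a\in\{0,1\}^d$, put

$$Q=\{q_i^b\ge0\text{ for all }i,b\},\qquad S_i=Q\cap\{p_i^0\ge0,\ p_i^1\ge0\},\qquad C_a=Q\cap\{p_i^{a_i}<0\text{ for all }i\}.$$

Define $\widehat C_a$ like $C_a$, with weak inequalities. In the standard frame, $Q=[0,5]^d$, the set $S_i$ is the slab $2\le x_i\le3$ of $Q$, and the $C_a$ are the $2^d$ *corners* left when the slabs are removed.

**Lemma 4.** Every frame has the following properties.

(a) $Q$ is compact and $p_i^0+p_i^1>0$ on $Q$. Thus the sets $\widehat C_a$ are compact and pairwise disjoint, and the corners partition $Q\setminus\bigcup_iS_i$.

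(b) On $\widehat C_a$, both $p_i^{1-a_i}$ and $u_i^{1-a_i}$ are positive.

(c) The functions $u_1^{a_1},\dots,u_d^{a_d}$ form an affine coordinate system whose origin is interior to $C_a$.

(d) All $6d$ functions are positive at $(\frac52,\dots,\frac52)$.

Moreover, a rational frame in general position can be computed in time polynomial in $d$.

**Proof.** Each perturbation has absolute value at most $\max(1,\|x\|_\infty)/100$. Hence $\|x\|_\infty\le6$ on $Q$, and wherever $\|x\|_\infty\le6$ the perturbations are smaller than $1/10$. In the standard frame, $p_i^0+p_i^1=1$ and $u_i^b=p_i^b+1$, and all values at the centre are at least $1/2$. This proves (a), (b) and (d).

The linear parts in (c) form a strictly diagonally dominant matrix, so the functions have a unique common zero. This zero satisfies $\|x\|_\infty\le6$. Its $i$th coordinate is therefore within $1/10$ of $1+3a_i$, which proves (c).

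For general position we use a Vandermonde perturbation, as in [EC95]. Add $\eta(1+rx_1+\dots+r^dx_d)$ to the $r$th standard function, for $1\le r\le6d$. Consider the determinant of the linear parts of any $d$ functions, and the determinant of the full coefficient vectors of any $d+1$ functions. Each is an integer polynomial in $\eta$. Its leading coefficient is a non-zero determinant of Vandermonde type, of absolute value at most $E=(d+1)!\,(6d)^{d(d+1)}$. By the rational root theorem, none of these polynomials vanishes at $\eta=1/(100E)$. This value of $\eta$ gives a frame of polynomial bit length. △

### 3.2 Threshold functions with few ties

Let $B$ be the disjoint union of five ordered blocks $B_1,\dots,B_5$, each with $n+1$ indices. Put

$$(\theta_1,\dots,\theta_5)=(2,3,5,2,3),\qquad \theta(J)=\sum_{l\in J}\theta_l,\qquad K=(n+1)^5.$$

One index of each block is its *leader*, and the other $n$ are *followers*. Give each follower $i\in B_l$ the weight $W_i=(n+1)^{l-1}$. Give the leader the positive integer weight that makes the total weight of $B_l$ equal to $K\theta_l$.

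For $J\subset\{1,\dots,5\}$, let $s^J\in\{0,1\}^B$ be the indicator vector of $\bigcup_{l\in J}B_l$. For $j\in\{1,2,3\}$, call $J$ a *tie* of *test* $j$ if $\theta(J)=\theta_j$. The ties are as follows.

| Test $j$ | Main tie | Other ties |
|---|---|---|
| 1 | $\{1\}$ | $\{4\}$ |
| 2 | $\{2\}$ | $\{5\}$ |
| 3 | $\{3\}$ | $\{1,2\},\{1,5\},\{2,4\},\{4,5\}$ |

**Definition 3.2.** For $j\in\{1,2,3\}$ and $\kappa=\pm1$, the true points of $\psi_{j,\kappa}:\{0,1\}^B\to\{0,1\}$ are the points $s$ with $W\cdot s>K\theta_j$, together with

- the point $s^{\{j\}}$, if $\kappa=+1$;
- the points $s^J$ for the other ties $J$ of test $j$, if $\kappa=-1$.

**Lemma 5.** We have $W\cdot s=K\theta_j$ if and only if $s=s^J$ for a tie $J$ of test $j$. Each $\psi_{j,\kappa}$ has a positive DNF with $O(n)$ terms, computable in polynomial time.

**Proof.** Let $J$ be the set of blocks whose leader equals $1$ in $s$. Let $\nu_l$ be the number of followers in $B_l$ equal to $1$. Then

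$$W\cdot s-K\theta_j=K(\theta(J)-\theta_j)+\sum_{l=1}^5(n+1)^{l-1}\bigl(\nu_l-n\mathbf 1_{l\in J}\bigr).\tag{4}$$

The five digits $\nu_l-n\mathbf 1_{l\in J}$ lie in $[-n,n]$. So (4) has the sign of $\theta(J)-\theta_j$ if this is non-zero, and otherwise the sign of the highest non-zero digit. This proves the first assertion.

For the DNF, take the following conjunctions:

1. for each $J$ with $\theta(J)>\theta_j$, the leaders of $J$;
2. for each tie $J$, each $l\notin J$ and each follower $i\in B_l$, the leaders of $J$, the variable $s_i$, and all followers of the blocks $l'\in J$ with $l'>l$;
3. for each tie $J$ such that $s^J$ is true, all variables of the blocks in $J$.

There are $O(n)$ of them. By (4), every true point satisfies one of them, and the smallest point satisfying each of them is true. Since the weights are positive, $\psi_{j,\kappa}$ is increasing, so it equals this DNF. △

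### 3.3 The region

Let $\mathcal T$ be an additive system of order $n$. The coordinates of $\mathbb R^d$ are indexed by $B$, by two *selectors*, and by the gates of the circuit for $\mathcal T$.

An address $a$ is *valid* if, for some $(\alpha,\beta,\gamma,\varepsilon)\in\mathcal T$, its restrictions to $B_1,\dots,B_5$ are the words

$$\alpha0,\qquad\beta0,\qquad\gamma0,\qquad\alpha\varepsilon,\qquad\beta\varepsilon,$$

and its gate bits are the gate values on this quadruple. Each quadruple of $\mathcal T$ thus has four valid addresses, which differ only in their selectors. The selectors determine a test: $00$ gives $j=1$, $11$ gives $j=2$, and both $01$ and $10$ give $j=3$. Put $\kappa=-\varepsilon$ in tests 1 and 2, and $\kappa=\varepsilon$ in test 3. For $s\in\{0,1\}^B$, define

$$F(a,s)=\begin{cases}\psi_{j,\kappa}(s)&\text{if $a$ is valid},\\1&\text{otherwise.}\end{cases}$$

As in Tseitin's encoding [Tse68], validity is a conjunction of $O(d)$ conditions, each involving at most three bits. The pair $(j,\kappa)$ depends on three bits. By Lemma 5, $F$ has a DNF with $O(d)$ terms in which no $s_i$ is negated.

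**Definition 3.3.** Given a frame, turn each term of this DNF into a polytope inside $Q$. Replace the literal "$a_i=b$" by $p_i^{1-b}\ge0$, and the literal $s_i$ by the two inequalities $u_i^0\ge0$ and $u_i^1\ge0$. The region $V(\mathcal T)$ is the union of these polytopes and of $S_1,\dots,S_d$.

By Lemma 4(b), for $x\in C_a$,

$$x\in V(\mathcal T)\iff F(a,s(x))=1,\qquad\text{where }s_i(x)=\operatorname{sgn}u_i^{a_i}(x).\tag{5}$$

**Remark 3.1.** By Lemma 4(d), the $O(d)$ polytopes have a common interior point, so $V(\mathcal T)$ is star-shaped. In the standard frame they are boxes with vertices in $\{0,\dots,5\}^d$, and each contains $[2,3]^d$.

## 4 Intractability results

We show that, for every frame, the region $V=V(\mathcal T)$ is in $\mathcal{LP}_2$ exactly when $\mathcal T$ is solvable.

### 4.1 From a solution to a network

**Lemma 6.** If $\mathcal T$ is solvable, then $V\in\mathcal{LP}_2$.

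**Proof.** Scale a solution so that $|X|,|Y|,|Z|\le1/20$. Choose $0<\eta\le1/20$ such that $2\eta$ is smaller than every left-hand side in (2). Define $y_l:\{0,1\}^{B_l}\to[-\frac1{10},\frac1{10}]$ by

$$y_1(\alpha0)=X(\alpha),\qquad y_2(\beta0)=Y(\beta),\qquad y_3(\gamma0)=Z(\gamma),$$
$$y_4(\alpha\varepsilon)=X(\alpha)+\varepsilon\eta,\qquad y_5(\beta\varepsilon)=Y(\beta)+\varepsilon\eta,$$

with value $0$ on all other words. For an address $a$, write $y_l^a=y_l(a|_{B_l})$ and $y^a(J)=\sum_{l\in J}y_l^a$.

Let $a$ be valid, with test $j$, and let $J\ne\{j\}$ be a tie. The quantity $\kappa(y_j^a-y^a(J))$ equals $\eta$ in tests 1 and 2. In test 3 it is at least the left-hand side of (2) minus $2\eta$. It is therefore always positive. Since ties have at most two elements, there is $c_a$ with $|c_a|\le1/5$ such that

$$\kappa y_j^a>\kappa c_a>\kappa y^a(J)\qquad\text{for all ties }J\ne\{j\}.\tag{6}$$

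For $b\in\{0,1\}^{B_l}$, let

$$\sigma_{l,b}(x)=\Pr\Bigl(\sum_{i\in B_l}\lambda_iu_i^{b_i}(x)\ge0\Bigr),$$

where $\lambda$ is uniform in $[1,2]^{B_l}$. This function equals $1$ when all the $u_i^{b_i}(x)$ are non-negative, and $0$ when all are negative. It is continuous wherever they do not all vanish. By Lemma 1(a), it is a uniform limit of network sums.

*One corner.* On $C_a$, define

$$G_a(x)=W\cdot s(x)+\sum_{l=1}^5y_l^a\,\sigma_{l,a|_{B_l}}(x)+\begin{cases}-K\theta_j-c_a&\text{if $a$ is valid},\\1&\text{otherwise.}\end{cases}$$

If $a$ is invalid, then $G_a\ge1/2$. Suppose that $a$ is valid. If the integer $W\cdot s(x)-K\theta_j$ is non-zero, it determines the sign of $G_a(x)$, because the other terms total at most $7/10$ in absolute value. If it is zero, then $s(x)=s^J$ for a tie $J$, and $G_a(x)=y^a(J)-c_a$. By (5) and (6), there is $\zeta>0$ such that, for every $a$,

$$G_a\ge\zeta\ \text{ on }C_a\cap V,\qquad G_a\le-\zeta\ \text{ on }C_a\setminus V.$$

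*All corners.* The function

$$G=\sum_{i\in B}W_i\bigl(\operatorname{sgn}u_i^0+\operatorname{sgn}u_i^1-1\bigr)+\sum_{l=1}^5\sum_{b}y_l(b)\,\sigma_{l,b}$$

is a uniform limit of network sums. On $C_a$, the difference $G_a-G$ is a constant plus a linear combination of the $\sigma_{l,b}$ with $b\ne a|_{B_l}$. By Lemma 4(b), these functions are continuous on $\widehat C_a$. The sets $\widehat C_a$ are compact and disjoint, so Lemma 1(c) approximates all the differences simultaneously. Hence some network sum $N_0$ satisfies $|N_0-G_a|<\zeta$ on every $C_a$. It classifies every point of every corner correctly.

*The rest of the space.* We use dominating weights, as in [ZAW92, Sho93]. Let

$$N=N_0+\Lambda\sum_i\bigl(\operatorname{sgn}p_i^0+\operatorname{sgn}p_i^1-1\bigr)+\Lambda'\sum_{i,b}\bigl(\operatorname{sgn}q_i^b-1\bigr).$$

By Lemma 4(a), the first sum vanishes on the corners and is at least $1$ on $\bigcup_iS_i$. The second sum vanishes on $Q$ and is at most $-1$ elsewhere. If we take $\Lambda$ large, and then $\Lambda'$ large, $N$ recognizes $V$. △

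### 4.2 From a network to a solution

Fix a network sum $N$, as in (1), that recognizes $V$. Comparing the weights of lines near their intersections is the idea behind the critical cycles of [BKPM97]. We use weights attached to flats of every codimension.

For $I\subset B$, $b\in\{0,1\}^I$ and $i\in I$, put

$$\omega(b,i)=\sum_h\pm t_h .$$

The sum runs over the units of the form $\ell_h=\sum_{r\in I}\lambda_ru_r^{b_r}$ with $\lambda_i\ne0$, and the sign is that of $\lambda_i$. The coefficients $\lambda_r$ are unique by Lemma 4(c).

Given an address $a$ and a linear order $\pi$ on $B$, let

$$w_i=\omega(a|_{I(i)},i),\qquad I(i)=\{r\in B:r\le_\pi i\}.\tag{7}$$

Thus $w_i$ depends only on $i$, the set $I(i)$, and the address bits in that set. It does not depend on the order of the indices preceding $i$.

Let $L_a=\{x:u_i^{a_i}(x)=0\text{ for all }i\in B\}$. Call $z\in L_a$ *generic* if every $\ell_h$ that vanishes at $z$ vanishes on all of $L_a$. Generic points are dense in $L_a$. By Lemma 4(c), some of them are interior to $C_a$.

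**Lemma 7.** There is a constant $c$, depending only on $N$, $a|_B$ and $\pi$, such that for every generic $z\in L_a$ interior to $C_a$ and every $s\in\{0,1\}^B$,

$$F(a,s)=1\iff N(z)+c+\sum_{i\in B}w_is_i\ge0.$$

**Proof.** Work in the coordinates $u_i^{a_i}$. Let $x$ agree with $z$ outside $B$. If $i$ is the $r$th element of $B$ under $\pi$, set

$$u_i^{a_i}(x)=(2s_i-1)\,\delta^{|B|+1-r}.$$

For small $\delta>0$ we have $x\in C_a$ and $s(x)=s$, and every unit with $\ell_h(z)\ne0$ has the same value at $x$ and $z$.

Each remaining $\ell_h$ vanishes on $L_a$, so it has the form $\sum_{i\in B}\lambda_iu_i^{a_i}$. Let $i$ be the last index with $\lambda_i\ne0$. Its term dominates for small $\delta$, and hence

$$\operatorname{sgn}\ell_h(x)-\operatorname{sgn}\ell_h(z)=\begin{cases}s_i-1&\text{if }\lambda_i>0,\\-s_i&\text{if }\lambda_i<0.\end{cases}$$

The units whose last index is $i$ are exactly those counted in $w_i$. Summing gives $N(x)=N(z)+c+\sum_iw_is_i$, where $-c$ is the sum of the $t_h$ falling under the first case. Now apply (5). △

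**Lemma 8.** If $V\in\mathcal{LP}_2$, then $\mathcal T$ is solvable.

**Proof.** Keep the fixed order inside each block, and use three orders of the blocks:

$$\pi_1:\ B_1B_2B_3B_4B_5,\qquad\pi_2:\ B_2B_1B_3B_4B_5,\qquad\pi_3:\ B_3B_1B_2B_4B_5.$$

By (7), the total $\sum_{i\in B_j}w_i$ under $\pi_j$ depends only on $a|_{B_j}$. Define $X(\alpha)$, $Y(\beta)$ and $Z(\gamma)$ to be these totals for $j=1,2,3$ and the words $\alpha0$, $\beta0$, $\gamma0$ respectively.

Fix $(\alpha,\beta,\gamma,\varepsilon)\in\mathcal T$. Its four addresses agree on $B$. For $i\in B_4\cup B_5$, the set $I(i)$ is the same under all three orders. The totals

$$X'=\sum_{i\in B_4}w_i,\qquad Y'=\sum_{i\in B_5}w_i$$

are therefore the same for the four addresses and the three orders.

Apply Lemma 7 to an address with test $j$, using the order $\pi_j$. Compare the main tie $\{j\}$ with the tie $\{4\}$, $\{5\}$ or $\{4,5\}$, for $j=1,2,3$ respectively. Exactly one of the two points is true, and it is the main tie precisely when $\kappa=+1$. It follows that

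$$\Delta_1=\varepsilon(X'-X(\alpha)),\qquad\Delta_2=\varepsilon(Y'-Y(\beta)),\qquad\Delta_3=\varepsilon(Z(\gamma)-X'-Y')\tag{8}$$

are all positive. Their sum is the left-hand side of (2). △

**Remark 4.1.** The same comparison places $-N(z)-c$ between the weights of the two ties. So if $a$ is a valid address with test $j$, the values of $N$ at the generic points of $L_a$ interior to $C_a$ lie in an interval of length $\Delta_j$.

### 4.3 The complexity of recognition

The following upper bound is proved in the annex.

**Proposition 9.** $\mathcal{LP}_2$-Recognition can be decided in time $2^{O(m+d)}$ times a polynomial in the input length.

**Theorem 10.** $\mathcal{LP}_2$-Recognition is EXPTIME-complete under polynomial time many-one reductions. It remains so for each of the following classes of inputs:

(i) unions of $O(d)$ closed axis-parallel boxes with vertices in $\{0,\dots,5\}^d$, all containing $[2,3]^d$;

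(ii) unions of $O(d)$ polytopes with a common interior point, defined on a basis of $6d$ half-spaces in general position.

On class (i), deterministic time $2^{O(d)}$ suffices, and there is a constant $c>0$ such that time $O(2^{cd})$ does not.

**Proof.** Both upper bounds follow from Proposition 9.

A language in EXPTIME is decided by a one-tape machine in $2^\mu$ steps, with $\mu$ polynomial in the length of the input $v$. Construct $\mathcal T$ by Lemma 3, and then $V(\mathcal T)$. This takes polynomial time and gives $d=O(\mu)$. By Lemmas 6 and 8, $v$ is accepted if and only if $V(\mathcal T)\in\mathcal{LP}_2$. By Remark 3.1, the standard frame gives class (i), and the frame in general position from Lemma 4 gives class (ii).

By the time hierarchy theorem [HS65], some language is decidable in time $2^{O(|v|)}$ but not in time $O(2^{|v|})$. For this language, the reduction gives $d\le C|v|$ for a constant $C$. An algorithm running in time $O(2^{d/C})$ on class (i) would contradict the choice of the language. △

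In particular, the problem is not in P. It is not in NP, co-NP or PSPACE unless the class in question equals EXPTIME.

## 5 The size of the hidden layer

**Theorem 11.** For every $n\ge2$ there is a region $V_n\in\mathcal{LP}_2$ of class (i), in dimension $d=\Theta(n)$, such that every two-layered perceptron recognizing $V_n$ has at least $2^{2^n-3}$ hidden units.

**Proof.** Put $R=2^n-2$ and name the words of $\{0,1\}^n$ as $0,\dots,R,*$. Take the Horn system with axiom $0$, rules $r,r\to r+1$, and no goals. Reverse all the inequalities of (3) to obtain the system $\mathcal T_n$:

$$\begin{aligned}
Z(0)&<X(*)+Y(*),&Z(r+1)&<X(r)+Y(r)&&(r<R),\\
Z(r)&>X(r)+Y(*),&Z(r)&>X(*)+Y(r)&&(r\le R).
\end{aligned}$$

This system has a circuit of size $O(n)$. It is solvable, by negating a solution from Lemma 2. Let $V_n=V(\mathcal T_n)$ in the standard frame. By Lemma 6, $V_n\in\mathcal{LP}_2$.

Let $N$ recognize $V_n$ with $k$ units, and let $X,Y,Z$ be the solution extracted in Lemma 8. We shall find four squares in a plane such that $N$ is almost constant on each, but varies greatly from one to another.

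*Step 1: two scales.* Put $D_r=X(*)+Y(*)-Z(r)$ and $\Delta=D_0>0$. The system gives

$$X(*)-X(r)>D_r,\qquad Y(*)-Y(r)>D_r,\qquad D_{r+1}>2D_r.$$

Hence $X(*)-X(R)>2^R\Delta$.

Apply Lemma 7 to the quadruple $(R,*,R,+1)$, with test 3 and order $\pi_1$. The point $s^{\{4,5\}}$ is false and $s^{\{1,4,5\}}$ is true, so $X(R)>0$. Thus $X(*)>2^R\Delta$.

From now on, consider the quadruple $(*,*,0,-1)$. Its three positive gaps (8) sum to $\Delta$. In particular,

$$X'=X(*)-\Delta_1>(2^R-1)\Delta.\tag{9}$$

*Step 2: a planar section.* The four addresses of this quadruple define the same flat $L=L_a$. Choose a generic point of $L$ interior to one of their corners. Let $\Pi\subset L$ be the plane through this point parallel to the two selector axes. It meets the interiors of the four corners in four open squares, the products of the intervals $(0,2)$ and $(3,5)$.

Any $\ell_h$ that vanishes identically on $\Pi$ vanishes at the chosen point, and hence on $L$. The zeros of the other $\ell_h$ form at most $k$ distinct lines in $\Pi$. All points off these lines are generic. On these points,

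$$N=\text{constant}+\sum_e t'_e\chi_e,$$

where $e$ runs over the lines and $\chi_e$ is the indicator of one side of $e$.

If $e$ meets one of the squares, that square contains two generic points separated by $e$ alone. Remark 4.1 then gives $|t'_e|\le\Delta$.

*Step 3: a mixed difference.* Choose points $z_{00},z_{01},z_{10},z_{11}$ off the lines, one in each square, indexed by the selector bits. Apply Lemma 7 with the order $\pi_1$. The constant $c$ and the weights $w_i$ are common to the four addresses.

The point $s^{\{1\}}$ is true in test 1, and $s^{\{1,4\}}$ is false in test 3. Therefore

$$N(z_{00})+c+X(*)\ge0>N(z_{01})+c+X(*)+X'.$$

The point $s^{\{2\}}$ is true in test 2 and false in test 3, so $N(z_{11})>N(z_{10})$. With (9), this gives

$$N(z_{00})+N(z_{11})-N(z_{01})-N(z_{10})>(2^R-1)\Delta.\tag{10}$$

A line that meets a square contributes at most $2\Delta$ to the left-hand side of (10). We claim that a line missing all four squares contributes zero.

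The convex hull of two diagonally opposite squares meets both other squares. For example, the midpoint of $(0.2,3.2)$ and $(3.2,0.2)$ lies in $(0,2)^2$, and the other cases follow by symmetry. So a line missing all four squares either leaves them all on one side or separates both diagonal pairs. In either case its contribution cancels.

Thus $2k>2^R-1$, and $k\ge2^{R-1}=2^{2^n-3}$. △

The boxes of $V_n$ can be listed in $O(d^2)$ bits. Theorem 11 therefore answers the first open question of [May98, Section 6] affirmatively, with a doubly exponential bound. With two hidden layers, $O(d)$ units recognize the same region.

## 6 Conclusion and open problems

Recognizing $\mathcal{LP}_2$ is complete for deterministic exponential time, even for bounded star-shaped regions, and even with small integer coordinates or a basis in general position. For the boxes considered here, the smallest network can be exponentially larger than the time needed to decide that it exists.

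Two questions remain. The first concerns a setting in which [May98] obtains polynomial algorithms for subclasses of $\mathcal{LP}_2$. Our reduction does not supply a short DNF for the complement of the region.

> Is the problem still EXPTIME-hard when DNFs for both $V$ and its complement are given?

The second asks whether Theorem 11 describes the worst case.

> Does every rational region in $\mathcal{LP}_2$ admit a network whose size is at most doubly exponential in a polynomial of the input length?

## Annex

**Proof of Proposition 9.** Homogenize the $m$ affine functions of the basis into linear forms on $\mathbb R^{d+1}$, and add the coordinate forms $x_0,\dots,x_d$. Call this family $\mathcal A$.

A *flat* is an intersection of kernels of forms in $\mathcal A$, the whole space included. For a flat $L$, let $\mathcal A_L$ consist of the forms vanishing on $L$. An *$L$-face* is a class of points with the same signs in $\{-,0,+\}$ on $\mathcal A_L$. One of these classes is $L$ itself. The $\{0\}$-faces are simply called *faces*. A face contained in $\{x_0>0\}$ is *true* if its section by $x_0=1$ lies in $V$, and *false* otherwise.

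For an $L$-face $\sigma\ne L$, let $L_\sigma\supsetneq L$ be the common kernel of the forms of $\mathcal A_L$ vanishing on $\sigma$. Then $\sigma$ is open in $L_\sigma$. A flat containing $L$ meets $\sigma$ if and only if it contains $L_\sigma$.

Write $\sigma\le\tau$ if the $L$-face $\tau$ has the same sign as $\sigma$ on every form of $\mathcal A_L$ that is non-zero on $\sigma$. In that case, let $\tau_\sigma$ be the $L_\sigma$-face containing $\tau$. Inspection of signs gives two facts, for any $r\in\sigma$:

- every point sufficiently near $r$ lies in an $L$-face $\tau\ge\sigma$;
- if $\sigma\le\tau$ and $q\in\tau_\sigma$, then $r+\delta q\in\tau$ for small $\delta>0$.

Consider the following linear program. Its unknowns are the endpoints of a non-empty compact interval $I(L,\tau)$ for each flat $L$ and each $L$-face $\tau$, and a number $\xi(L,\sigma)$ for each $L$-face $\sigma\ne L$. Its constraints are

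$$\begin{aligned}
\xi(L,-\sigma)&=-\xi(L,\sigma),\\
\xi(L,\sigma)+I(L_\sigma,\tau_\sigma)&\subset I(L,\tau)&&\text{for }\sigma\le\tau,\ \sigma\ne L,\\
I(\{0\},\tau)&\subset[1,\infty)&&\text{for true }\tau,\\
I(\{0\},\tau)&\subset(-\infty,-1]&&\text{for false }\tau.
\end{aligned}\tag{11}$$

There are at most $3^{m+d+1}$ faces. Their sign vectors can be enumerated by linear programming, and together with the input DNF they determine (11). The program has $2^{O(m+d)}$ variables and constraints, with coefficients in $\{0,\pm1\}$. Linear programming takes polynomial time [Kha79], so it remains to show that (11) is feasible exactly when $V\in\mathcal{LP}_2$.

*Necessity.* A network sum takes finitely many values. After shifting and scaling, we may assume that it is at least $1$ on $V$ and at most $-1$ elsewhere. Homogenize it and write it as

$$f=t+\sum_ht_h\,\chi(\ell_h),\qquad\chi=2\operatorname{sgn}-1.$$

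Let $f_L$ retain the constant and the terms for which $\ell_h$ vanishes on $L$. Take $I(L,\tau)$ to be the smallest interval containing $f_L(\tau)$. Since $f_{\{0\}}=f$, the last two constraints of (11) hold.

For $\sigma\ne L$, consider the units whose $\ell_h$ vanishes on $L$ but not on $L_\sigma$. Choose $r\in\sigma$ at which none of these $\ell_h$ vanishes, and use $-r$ for $-\sigma$. Let $\xi(L,\sigma)$ be the sum of $t_h\chi(\ell_h(r))$ over these units. The first constraint holds. For $q\in\tau_\sigma$ and small $\delta>0$,

$$f_L(r+\delta q)=\xi(L,\sigma)+f_{L_\sigma}(q),$$

which gives the second.

*Sufficiency.* Take a solution of (11) and put $\eta=1/(2d+2)$. We construct a function $g_L$ for each flat $L$. It will be invariant under translation by $L$ and under positive scaling, and continuous and odd outside $L$. We require that

$$f_L=\sum_{L'\supset L}g_{L'}\quad\text{maps each $L$-face $\tau$ to within $\eta\operatorname{codim}L$ of }I(L,\tau),\tag{12}$$

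where the sum is over flats and includes $L'=L$.

We proceed by induction on the codimension. For the whole space, take a constant in its only interval.

For another flat $L$, put $P=\sum_{L'\supsetneq L}g_{L'}$. This function is constant on $L$, so the value of $g_L$ on $L$ can be chosen to satisfy (12) there. It remains to define $g_L$ on the unit sphere $\Sigma$ of $L^\perp$.

Let $r\in\Sigma$ lie in the $L$-face $\sigma$. The difference $P_r=P-f_{L_\sigma}$ is the sum of the $g_{L'}$ with $L'\supsetneq L$ and $r\notin L'$. It is therefore continuous near $\pm r$, with $P_{-r}=P_r$ and $P_r(-r)=-P_r(r)$. The numbers

$$k_r=\xi(L,\sigma)-P_r(r)$$

consequently satisfy $k_{-r}=-k_r$. For $x$ near $r$, lying in an $L$-face $\tau\ge\sigma$,

$$P(x)+k_r=f_{L_\sigma}(x)+\xi(L,\sigma)+\bigl(P_r(x)-P_r(r)\bigr).$$

By induction and (11), this value is within $\eta\operatorname{codim}L$ of $I(L,\tau)$ whenever $x$ lies in a sufficiently small open neighbourhood $O_r$ of $r$ in $\Sigma$. Choose these neighbourhoods with $O_{-r}=-O_r$.

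Take a finite continuous partition of unity $(\rho_r)$ subordinate to this cover. Put $\varphi=\sum_r k_r\rho_r$ and

$$g_L(x)=\tfrac12\bigl(\varphi(x)-\varphi(-x)\bigr)\qquad(x\in\Sigma).$$

This function is continuous and odd. Its value at $x$ is a convex combination of numbers $k_r$ with $x\in O_r$. Since intervals are convex, (12) holds on $\Sigma$. Extending $g_L$ by invariance completes the induction.

By (11) and (12), $f_{\{0\}}$ is at least $1/2$ on true faces and at most $-1/2$ on false faces. By Lemma 1(b), applied in $L^\perp$, every non-constant $g_L$ is a uniform limit of network sums. Hence some network sum differs from $f_{\{0\}}$ by less than $1/2$ everywhere. Its restriction to $x_0=1$ recognizes $V$. △
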